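\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Compressed Sensing with Arbitrary Priors\\ via Convex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General measurement bounds for structured and generative priors rely on non-convex decoders or on posterior sampling, and natural convex relaxations can need far more measurements. We prove that a suitable convex regularizer always avoids this loss. For any union of $N$ affine subspaces of dimension $k$, one convex program recovers each signal in the union, exactly and stably, from $O(k+\log N)$ Gaussian measurements. We determine the asymptotically exact worst-case threshold. We extend the result to smooth generators and to arbitrary probability distributions, where the convex program matches the instance-optimal guarantee of posterior sampling. The regularizer comes from optimal transport and a minimax argument. It is not explicit in general, but for convex potential flows we also obtain a polynomial-time algorithm.
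\end{abstract}

\section{Introduction}

Suppose that a signal $x^*\in\R^n$ must be estimated from $m\ll n$ noisy linear measurements $y=Ax^*+\varepsilon$. There are two standard ways to use prior knowledge about $x^*$.

The first is to search a model set directly. For a union of $N$ subspaces of dimension $k$, it is enough to take $m=O(k+\log N)$ Gaussian measurements \citep{bd09,modelcs}. Counting arguments of this kind also cover manifolds \citep{bw09} and generative networks \citep{bora}. With posterior sampling in place of search, they cover arbitrary distributions \citep{jalal}. All of these decoders are non-convex.

The second is to minimize a convex regularizer, such as the $\ell_1$ norm or the nuclear norm. Gaussian geometry then predicts the required number of measurements precisely \citep{crpw,almt}, but it does not say whether a good regularizer exists. For some models the natural candidates are poor. A rank-one $q\times q$ matrix with $s$-sparse factors has $O(s)$ parameters, yet combinations of the $\ell_1$ and nuclear norms need $\Omega(\min\{s^2,q\})$ measurements \citep{ojfeh}. Such examples raise a basic question: \emph{does convexity itself cost measurements, or does every prior have a convex regularizer that meets its counting bound?}

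We show that such a regularizer exists. Convex recovery of $x$ succeeds when a Gaussian vector is close to the subdifferential at $x$, and different signals compete for the same Gaussian mass. Optimal transport divides this mass among them in any prescribed proportions. The main difficulty is that a model contains a continuum of signals, so most of them can receive no mass at all. We prove that their subdifferentials are, on average, thin only in directions tangent to the model. A minimax argument then turns this average bound into one that holds at every signal. Our contributions are the following.
\begin{enumerate}
\item We prove that every countable union of affine subspaces and smooth patches has a convex regularizer whose measurement cost, on each piece, is proportional to the dimension of that piece plus its description length. The pieces may intersect or meet at arbitrarily small angles.
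\item We deduce exact convex recovery for ReLU generators, smooth generators and sparse rank-one matrices, and instance-optimal convex recovery for every probability distribution.
\item We prove that our bound for unions of subspaces is asymptotically exact, including the constant.
\item We give a polynomial-time decoder when the generator is the gradient of a smooth convex function.
\end{enumerate}
The first two contributions are existence results. We do not claim that those regularizers can be evaluated efficiently.

\section{Prior work}

\citet{crpw} proposed the atomic norm as a general way to convexify a model. The closest precedent for our work is their theorem that $9\log N$ measurements recover a vertex of a \emph{vertex-transitive} polytope with $N$ vertices. There, symmetry gives each normal cone Gaussian measure $1/N$. We use the same link between measure and recovery, but need neither symmetry nor a finite model. For orthogonal blocks, bounds of the form we obtain are known for the group norm \citep{rrn}. The passage from subdifferentials to error bounds is also known \citep{almt,toh14,oh16}, and we reproduce it only for completeness.

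Negative results mostly concern particular families of regularizers. \citet{ojfeh} and \citet{mu14} treat combinations of norms for simultaneously structured matrices and tensors. \citet{zwj} treat coordinate-separable penalties in sparse regression. For sparse rank-one matrices, \citet{rov} design a better atomic norm, whose bound deteriorates as the smallest nonzero coefficient shrinks. \citet{cm22} exhibit gaps between convex penalties and Bayesian methods when $m$ is proportional to $n$. The problem of finding the best convex regularizer is formulated for model sets by \citet{tgv} and for distributions by \citet{leong}. To our knowledge, no earlier result bounds its measurement cost for a general union of subspaces or a general distribution.

For ReLU generators with latent dimension $d$, depth $\ell$ and width $w$, \citet{bora} show that non-convex least squares succeeds with $O(d\ell\log w)$ measurements. For a distribution, \citet{jalal} show that posterior sampling succeeds once $m$ is proportional to the logarithm of an approximate covering number. They also prove a lower bound for all decoders that matches up to constants and a logarithm of the signal-to-noise ratio. Efficient decoders are known under assumptions such as random weights \citep{hv18} or a projection oracle \citep{sh18}. For full-dimensional flows, the analyses of \citet{asim} and \citet{lihand} concern linear generators.

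\section{Recovery via convex regularization}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\cB(x,r)$ is a closed ball. We write $\gamma$ for the standard Gaussian measure, in the dimension given by context, and $g\sim\gamma$. A \emph{regularizer} is a proper, lower semicontinuous, convex function $f:\R^n\to\R\cup\{+\infty\}$.

\subsection{Preliminaries}

Let $A\in\R^{m\times n}$ have independent $\cN(0,1/m)$ entries, and let $y=Ax^*+\varepsilon$. The signal is fixed before $A$ is drawn. The noise is arbitrary and may depend on $A$. We decode by solving
\begin{equation}\label{eq:program}
\min_{x\in\R^n}\; f(x)+\sqrt m\,\|y-Ax\|.
\end{equation}
This program has no tuning parameter. Its performance near a point $x$ is governed by
\[
D_f(x)=\E\,\dist^2\big(g,\partial f(x)\big).
\]

\begin{proposition}\label{prop:recovery}
Let $f$ be a regularizer, and fix $x^*,x_0\in\R^n$ and $\theta\in(0,1)$.
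\begin{enumerate}
\item[(a)] Suppose $\sqrt{D_f(x_0)}+1\le(1-\theta)\sqrt m$. With probability at least $1-3e^{-\theta^2m/16}$, program \eqref{eq:program} has a minimizer, and every minimizer satisfies
\[
\|\widehat x-x^*\|\le \frac{9\|x^*-x_0\|+4\|\varepsilon\|}{\theta}.
\]
\item[(b)] For $\sigma>0$, the minimizer $\widehat x$ of $\frac12\|x^*+\sigma g-x\|^2+\sigma f(x)$ satisfies
\[
\E\|\widehat x-x^*\|^2\le\|x^*-x_0\|^2+\sigma^2D_f(x_0).
\]
\end{enumerate}
\end{proposition}

The proof is standard and appears in Appendix~\ref{app:recovery}. In particular, $O(D_f(x_0)+1)$ noiseless measurements recover $x_0$ exactly. Our task is to find one $f$ for which $D_f$ is small on an entire model. We build models from two kinds of pieces.

\begin{definition}[Flats and patches]\label{def:patch}
A \emph{$k$-flat} is an affine subspace of dimension $k\ge0$. A \emph{$k$-patch} is a set $F(U)$, where $U\subseteq\cB(c,r)\subset\R^k$ is convex and contains $c$, and $F$ is a differentiable map into $\R^n$ whose Jacobian is $M$-Lipschitz on $U$. We require $M,r>0$ and
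\[
\|\nabla F(c)v\|\ge 5\sqrt n\,Mr\,\|v\|\qquad\text{for all }v\in\R^k.
\]
\end{definition}

\begin{definition}[Weighted model]
A \emph{weighted model} is a finite or countable family of flats or patches $S_i\subseteq\R^n$, with dimensions $k_i$ and description lengths $L_i\ge0$, such that $\sum_i e^{-L_i}\le1$.
\end{definition}

For $k\ge1$, let $Q(k,L)$ be the solution $q\ge k$ of $q-k-k\log(q/k)=2L$. Set $Q(0,L)=2L$ and
\[
\Phi(k,L)=k+Q(k,L).
\]
The inequality $\log(1+2t+2t^2)\le2t$, applied at $t=\sqrt{L/k}$, gives
\begin{equation}\label{eq:Phi}
2k+2L\le\Phi(k,L)\le 2k+2\sqrt{kL}+2L\le3(k+L).
\end{equation}

\subsection{Main results}

\begin{theorem}[Existence of good convex regularizers]\label{thm:main}
Every weighted model has a regularizer $f$ such that
\[
D_f(x)\le 25(k_i+L_i+1)\qquad\text{for all $i$ and all }x\in S_i.
\]
If all pieces are flats, the bound can be replaced by $\Phi(k_i,L_i)$. If they are all linear subspaces, $f$ can in addition be chosen to be a seminorm on their span.
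\end{theorem}

The same $f$ serves every piece, every number of measurements and every noise level. The next three corollaries are proved in Appendix~\ref{app:corollaries}.

\begin{corollary}[Unions of subspaces]\label{cor:union}
For any union of $N$ flats of dimension $k$, some regularizer satisfies $D_f\le\Phi(k,\log N)$ on the union. For any ReLU network with latent dimension $d$, depth $\ell$ and width $w$, some regularizer satisfies $D_f\le3d+3d\ell\log(w+1)$ on its range.
\end{corollary}

\begin{corollary}[Smooth generators]\label{cor:smooth}
Let $G_1,\dots,G_N:\cB(0,\rho)\subset\R^d\to\R^n$ have $M$-Lipschitz Jacobians. There is a regularizer such that
\[
D_f(G_i(z))=O\Big(d\log\big(2+\sqrt n\,M\rho/\iota\big)+\log N\Big)
\]
whenever $\nabla G_i(z)$ has rank $d$ and smallest singular value at least $\iota>0$. In particular, some regularizer satisfies $D_f=O(s\log q)$ at all unit-norm rank-one $q\times q$ matrices with $s$-sparse factors, for $q\ge2$.
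\end{corollary}

\begin{corollary}[Arbitrary priors]\label{cor:prior}
For every Borel probability measure $\mu$ on $\R^n$ there is a regularizer with the following property. Whenever $\mu(\cB(x^*,\delta))\ge e^{-L}$ with $\delta\ge0$, there is an $x_0\in\cB(x^*,3\delta)$ with
\[
D_f(x_0)\le 2L+4\log(L+2)+2.
\]
\end{corollary}

We draw four consequences. First, \eqref{eq:program} has the $\ell_2/\ell_2$ guarantee that \citet{bora} prove for non-convex decoding with ReLU generators, with the same order of measurements. Like theirs, our guarantee holds with high probability for each fixed signal. Similarly, signals supported on a rooted $k$-node subtree of a binary tree have $N\le4^k$, so a seminorm recovers them from $O(k)$ measurements.

Second, the quadratic barrier for sparse rank-one matrices does not extend to general convex regularizers. Unlike the bound of \citet{rov}, ours does not depend on the sizes of the nonzero entries.

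Third, suppose that $N$ balls of radius $\delta$ cover all but a fraction $\zeta$ of $\mu$. Those of mass below $\zeta/N$ carry total mass at most $\zeta$. Hence $\mu(\cB(x^*,2\delta))\ge\zeta/N$ with probability at least $1-2\zeta$ over $x^*\sim\mu$. So $O(1+\log(N/\zeta))$ measurements give error $O(\delta+\|\varepsilon\|)$. For constant $\zeta$ this is the instance-optimal bound of \citet{jalal}, now achieved by a convex program and under adversarial noise.

Fourth, Proposition~\ref{prop:recovery}(b) shows that a single proximal map performs model selection in the sense of \citet{bm01} over any weighted family of flats:
\[
\E\|\widehat x-x^*\|^2\le\inf_i\big\{\dist^2(x^*,S_i)+\sigma^2\Phi(k_i,L_i)\big\}.
\]
For example, take the spans of the column subsets of a design matrix with $p$ columns. Give a subset of size $k$ the length $k\log(ep/k)+k+1$. Then a design-dependent convex penalty attains squared prediction error $O(\sigma^2k\log(ep/k))$ for all $k$-sparse vectors, $k\ge1$, with no restricted eigenvalue condition.

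The next result shows that $\Phi$ is the correct function.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For each $\eta\in(0,1)$ there is an $N_0$ such that the following holds for all $N\ge N_0$ and $k\ge1$. Let $S$ be the union of the $N$ coordinate blocks of dimension $k$ in $\R^{kN}$. For every regularizer $f$ there is an $x\in S$ such that, if $m\le(1-\eta)\Phi(k,\log N)$, then with probability at least $1-\eta$ some $x'\ne x$ has $Ax'=Ax$ and $f(x')\le f(x)$.
\end{theorem}

Such an $x$ cannot be the unique minimizer of $f$ plus any function of the residual. The worst-case threshold for convex recovery over unions of $N$ flats is therefore $(1+o(1))\Phi(k,\log N)$ as $N\to\infty$, uniformly in $k$. Orthogonal subspaces are asymptotically the hardest case.

Finally, suppose the prior is a convex potential flow \citep{cpflow}, meaning that $\mu$ is the law of $G(g)$ with $G=\nabla u$ and $u$ convex. The transport map is then given, and we can take $f$ to be the convex conjugate $u^*$. Algorithm~\ref{alg:fw} solves \eqref{eq:program} using only evaluations of $G$.

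\begin{algorithm}[t]
\caption{Recovery with a convex potential flow}\label{alg:fw}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $y$, generator $G$, tolerance $\tau>0$. Set $w_0=0\in\R^m$.
\FOR{$t=0,1,\dots$}
\STATE $x_t=G(A^\top w_t)$ and $r_t=y-Ax_t$.
\STATE \textbf{if} $\sqrt m\|r_t\|-\ip{w_t}{r_t}\le\sqrt m\,\tau$ \textbf{then return} $\widehat x=x_t$.
\STATE $w_{t+1}=w_t+\frac{2}{t+2}\big(\sqrt m\,r_t/\|r_t\|-w_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Efficient recovery]\label{thm:alg}
Let $u$ be convex and $G=\nabla u$ be $M$-Lipschitz. Algorithm~\ref{alg:fw} stops after $O(1+M\|A\|^2\sqrt m/\tau)$ iterations. Suppose that $x^*=G(z^*)$, that $\mu(\cB(x^*,\delta))\ge e^{-L}$, and that $\sqrt{2L+2}+1\le(1-\theta)\sqrt m$ with $\theta\in(0,1)$. Then, with probability at least $1-2e^{-\theta^2m/16}$,
\[
\|\widehat x-x^*\|\le\frac2\theta\left[2\|\varepsilon\|+\tau+\delta\Big(1+\frac{\|z^*\|+\sqrt n}{\sqrt m}\Big)\right].
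\]
\end{theorem}

For typical $z^*$ this loses a factor $\sqrt{n/m}$ on $\delta$ compared with Corollary~\ref{cor:prior}. If the ball masses scale as $\delta^d$, then $O(d\log n)$ further measurements compensate for the loss.

\section{Proof of the main theorem}\label{sec:proof}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item For any distribution on finitely many model points, we construct a regularizer by optimal transport.
\item We bound the average of $D_f$ on each piece by an entropy argument.
\item We pass from averages to all points by separation and compactness.
\end{enumerate}
If all pieces are flats, let $B_i=\Phi(k_i,L_i)$ and $R=\infty$. Otherwise let $B_i=25(k_i+L_i+1)$ and $R=\sqrt{2n}$. Write $S=\bigcup_iS_i$. Assign each $x\in S$ to a piece $i(x)$ that contains it and has the smallest $B_i$, and write $B_x=B_{i(x)}$. The minimum exists because $B_i\ge2L_i$ and only finitely many $L_i$ lie below any given bound.

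\subsection{A regularizer for a finite prior}\label{sec:finite}

Fix a finite set $X\subset S$ and a probability vector $\lambda$ on $X$ with positive entries. For each $i$ that labels a point of $X$, let $\lambda_i$ be $\lambda$ conditioned on $\{x:i(x)=i\}$. Let $\nu=\sum_ip_i\lambda_i$, where $p_i$ is $e^{-L_i}$ normalized over these labels. Note that $p_i\ge e^{-L_i}$.

Let $z$ have law $\gamma$ conditioned on $\|z\|\le R$. Brenier's theorem \citep{brenier} states that an absolutely continuous law with finite second moment is mapped to any other law with finite second moment by the gradient of a convex function. So there is a closed convex $u$ such that $x=\nabla u(z)$ has law $\nu$. With $f=u^*$,
\begin{equation}\label{eq:subgrad}
z\in\partial f(x)\quad\text{almost surely}.
\end{equation}
Conditionally on $i(x)=i$, the point $x$ has law $\lambda_i$. If $R=\infty$, the conditional density of $z$ with respect to $\gamma$ is at most $e^{L_i}$. If $R=\sqrt{2n}$, it is at most $2e^{L_i}$, because $\gamma(\cB(0,R))\ge1/2$ by Markov's inequality. We will show that
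\begin{equation}\label{eq:average}
\E_{x\sim\lambda_i}D_f(x)\le B_i\quad\text{for each label }i.
\end{equation}

\subsection{From entropy to distance}

We use Talagrand's inequality: $W_2^2(\pi,\gamma)\le2\KL(\pi\|\gamma)$ for every probability measure $\pi$, where $W_2$ is the quadratic Wasserstein distance \citep{talagrand}. For a random vector $z$, we write $\KL(z\|\gamma)$ for the divergence of its law.

\begin{lemma}\label{lem:fiber}
Let $(x,z)$ be a random pair, where $x$ takes finitely many values and $\KL(z\|\gamma)\le L$. Let $P$ be an orthogonal projection of rank $k$, and let $K_x\subseteq\R^n$ be closed sets. Let $(x',z')$ be a conditionally independent copy of $(x,z)$ given $Pz$, and suppose that $z'\in K_x$ almost surely. Then, for $g$ independent of $x$,
\[
\E\dist^2(g,K_x)\le\Phi(k,L).
\]
The bound $\KL(z\|\gamma)\le L$ alone implies $\E\|Pz\|^2\le Q(k,L)$.
\end{lemma}

\begin{proof}
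Write $a=Pz$, and let $\pi_a$ be the conditional law of $z-a$ given $a$. Set $H_1=\KL(a\|\gamma)$ and $H_2=\E\,\KL(\pi_a\|\gamma)$. The chain rule gives $H_1+H_2\le L$.

For almost every $(x,a)$, the hypothesis says that $a+b\in K_x$ for $\pi_a$-almost every $b$. Couple $b\sim\pi_a$ optimally with $(I-P)g$. Talagrand's inequality yields
\[
\E_g\dist^2(g,K_x)\le\E_g\|Pg-a\|^2+W_2^2(\pi_a,\gamma)\le k+\|a\|^2+2\KL(\pi_a\|\gamma).
\]
The average of the right side is $k+v+2H_2$, where $v=\E\|a\|^2$. This proves the lemma when $k=0$.

Let $k\ge1$. A centered isotropic Gaussian maximizes entropy for a given second moment, so $2H_1\ge v-k-k\log(v/k)$. Hence $v\le Q:=Q(k,L)$, and
\[
v+2H_2\le v+2L-2H_1\le2L+k+k\log(v/k)\le2L+k+k\log(Q/k)=Q.\qedhere
\]
\end{proof}

\subsection{The bound on a flat}

Condition on $i(x)=i$, where $S_i$ is a flat, and let $P$ project onto its direction space. Let $(x',z')$ be the copy in Lemma~\ref{lem:fiber}. Since $Pz=Pz'$ and $x,x'\in S_i$, we have $\ip{z-z'}{x'-x}=0$. By \eqref{eq:subgrad},
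\[
f(x')\ge f(x)+\ip{z}{x'-x}=f(x)+\ip{z'}{x'-x}.
\]
Also $z'\in\partial f(x')$, so $x'$ minimizes $f-\ip{z'}{\cdot}$. The display shows that $x$ minimizes it too. That is, $z'\in\partial f(x)$.

Lemma~\ref{lem:fiber} now applies with $K_x=\partial f(x)$. It gives the bound $\Phi(k_i,L_i)$ when $R=\infty$, and $\Phi(k_i,L_i+1)\le3(k_i+L_i+1)$ otherwise. This proves \eqref{eq:average} for flats.

\subsection{The bound on a patch}

On a patch the tangent space moves, so $Pz=Pz'$ no longer suffices. We correct for this by a small change of variables, in the manner of Minty's parametrization of monotone sets \citep{minty}.

Condition on $i(x)=i$, where $S_i=F(U)$ is as in Definition~\ref{def:patch}, and write $k=k_i$ and $L=L_i$. Fix one parameter $t\in U$ with $x=F(t)$ for each possible value of $x$. Let $J_t=\nabla F(t)$, let $P$ project onto the range of $J_c$, and let $W=J_c(J_c^\top J_c)^{-1}$. Then $\|W\|\le1/(5\sqrt nMr)$. Define
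\[
\widetilde z=\Theta_t(z)=z+W\big[(J_t-J_c)^\top z+2RM(t-c)\big].
\]
The vector $\widetilde z-z$ lies in the range of $P$. For $\|z\|\le R$, its norm is at most $3RMr\|W\|\le1$.

\begin{lemma}\label{lem:minty}
Let $z\in\partial f(F(t))$ and $z'\in\partial f(F(t'))$ have norm at most $R$. If $P\Theta_t(z)=P\Theta_{t'}(z')$, then $t=t'$.
\end{lemma}

\begin{proof}
Multiplying the assumed equality by $J_c^\top$ gives $J_t^\top z-J_{t'}^\top z'=-2RM(t-t')$. By monotonicity of $\partial f$ and Taylor expansion at $t$ and at $t'$,
\begin{align*}
0\le\ip{z-z'}{F(t)-F(t')}&\le\ip{J_t^\top z-J_{t'}^\top z'}{t-t'}+RM\|t-t'\|^2\\
&=-RM\|t-t'\|^2.\qedhere
\end{align*}
\end{proof}

We next bound the divergence of $\widetilde z$. The linear part of $\Theta_t$ is the identity plus a matrix of rank at most $k$ and norm at most $1/5$. Its determinant is thus at least $(4/5)^k$ in absolute value. By Lemma~\ref{lem:minty}, the sets $\Theta_t(\partial f(F(t))\cap\cB(0,R))$ are disjoint for distinct $t$. So the Lebesgue density of $\widetilde z$ at $\Theta_t(z)$ is at most $2e^L(5/4)^k$ times the standard Gaussian density at $z$. Consequently,
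\[
\KL(\widetilde z\|\gamma)\le L+1+\frac k2+\frac12\E\big[\|\widetilde z\|^2-\|z\|^2\big].
\]
We have $\|\widetilde z\|^2-\|z\|^2\le2\|Pz\|+1\le\|Pz\|^2+2$. Lemma~\ref{lem:fiber} and \eqref{eq:Phi} give $\E\|Pz\|^2\le2k+3(L+1)$. Therefore
\[
\KL(\widetilde z\|\gamma)\le\widetilde L:=(3k+5L+7)/2.
\]

Apply Lemma~\ref{lem:fiber} to $(x,\widetilde z)$ with $K_x=\partial f(x)+\cB(0,1)$. Its hypothesis holds because Lemma~\ref{lem:minty} forces the copy to have $x'=x$. We obtain
\[
\E_{x\sim\lambda_i}D_f(x)\le2+2\Phi(k,\widetilde L)\le15k+15L+23,
\]
which proves \eqref{eq:average} for patches.

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{certificate} on $X\subseteq S$ consists of numbers $\varphi_x$ and maps $s_x\in L^2(\gamma;\R^n)$, for $x\in X$, such that for each pair $x,x'\in X$,
\begin{equation}\label{eq:certificate}
\varphi_{x'}\ge\varphi_x+\ip{s_x(g)}{x'-x}\quad\text{almost surely}.
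\end{equation}
Its \emph{excess} at $x$ is $c_x=\E\|s_x(g)-g\|^2-B_x$. Certificates form a convex set, and each $c_x$ is a convex function on this set.

\emph{Finite sets.} Let $X$ be finite and $\lambda$ be positive, and take $f$ from Section~\ref{sec:finite}. Set $\varphi_x=f(x)$, and let $s_x$ be the metric projection onto $\partial f(x)$, which is nonempty by \eqref{eq:subgrad}. This is a certificate, and \eqref{eq:average} gives $\sum_x\lambda_xc_x\le0$.

We claim that for each $\eta>0$ some certificate has $c_x<\eta$ for all $x\in X$. Otherwise, the convex set of vectors that dominate the excess of some certificate is disjoint from $(-\infty,\eta)^X$. Separation then gives a probability vector $\lambda^0$ with $\sum_x\lambda^0_xc_x\ge\eta$ for every certificate. Apply the previous paragraph to $\lambda=(1-\alpha)\lambda^0+\alpha\,\mathrm{Unif}(X)$. Since $c_x\ge-B_x$, we get $(1-\alpha)\eta\le\alpha\max_xB_x$. This is false for small $\alpha>0$, which proves the claim.

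\emph{The whole model.} Fix $o\in S$. A certificate on a set containing $o$ can be shifted so that $\varphi_o=0$. Suppose its excesses are at most one. Then $\|\E s_x(g)\|\le\sqrt{B_x+1}$, and taking expectations in \eqref{eq:certificate} gives
\[
|\varphi_x|\le T_x:=\|x-o\|\sqrt{\max\{B_x,B_o\}+1}.
\]
Consider the product space
\[
\Omega=\prod_{x\in S}\Big([-T_x,T_x]\times\big\{s\in L^2(\gamma;\R^n):\E\|s(g)-g\|^2\le B_x+1\big\}\Big),
\]
with the weak topology on each ball. It is compact by Tychonoff's theorem.

For finite $X\ni o$ and $\eta\in(0,1]$, let $\Omega_{X,\eta}$ contain the elements that restrict to a certificate on $X$ with all excesses at most $\eta$. These constraints are convex and norm closed, hence weakly closed. By the claim, the sets $\Omega_{X,\eta}$ have the finite intersection property. So there is a certificate on all of $S$ with $c_x\le0$ everywhere.

Let $Z_x$ be the support of the law of $s_x(g)$, and define
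\[
f(v)=\sup\big\{\varphi_x+\ip{z}{v-x}:x\in S,\ z\in Z_x\big\}.
\]
Inequality \eqref{eq:certificate} holds with any $z\in Z_x$ in place of $s_x(g)$. Hence $f(x)=\varphi_x$ on $S$, the function $f$ is a regularizer, and $Z_x\subseteq\partial f(x)$. It follows that $D_f(x)\le\E\|s_x(g)-g\|^2\le B_x$.

\emph{Linear subspaces.} Take $o=0$. The certificates in $\Omega$ with nonpositive excess form a nonempty compact convex set. For each real $t\ne0$ with sign $\omega$, this set is preserved by the map
\[
\varphi_x\mapsto\varphi_{tx}/|t|,\qquad s_x(g)\mapsto\omega\,s_{tx}(\omega g).
\]
These maps are continuous and affine, and they commute. By the Markov--Kakutani theorem they have a common fixed point. For that certificate, \eqref{eq:certificate} with $x'=0$ and $x'=2x$ gives $\varphi_x=\ip{z}{x}$ for all $z\in Z_x$. Moreover $Z_{-x}=-Z_x$. Thus $f$ is the support function of a symmetric set. It is finite on $S$, so it is a seminorm on the span of $S$.
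\end{proof}

\appendix

\section{From subdifferentials to recovery}\label{app:recovery}

\begin{lemma}\label{lem:gordon}
Let $K\subseteq\R^n$ be nonempty and closed, with $\E\dist^2(g,K)\le D$ and $\sqrt D+1\le(1-\theta)\sqrt m$. With probability at least $1-2e^{-\theta^2m/16}$,
\[
\sqrt m\|Ah\|+\sup_{z\in K}\ip{z}{h}\ge\tfrac\theta2\sqrt m\,\|h\|\qquad\text{for all }h\in\R^n.
\]
\end{lemma}

\begin{proof}
We use Gordon's min--max theorem \citep{gordon} in the form given by \citet{toh15}. For a continuous function $\psi$ on the unit sphere and an independent $g'\sim\cN(0,I_m)$, it states that
\[
\PP\Big[\min_{\|h\|=1}\big(\sqrt m\|Ah\|+\psi(h)\big)<c\Big]\le2\,\PP\Big[\|g'\|+\min_{\|h\|=1}\big(\psi(h)-\ip{g}{h}\big)\le c\Big].
\]
For compact $K$, take $\psi(h)=\sup_{z\in K}\ip{z}{h}$. The minimum on the right is at least $-\dist(g,K)$. So the failure probability is at most
\[
2\,\PP\big[\|g'\|-\dist(g,K)\le\theta\sqrt m/2\big].
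\]
The same bound holds for closed $K$, by applying it to $K\cap\cB(0,\rho)$ and letting $\rho\to\infty$. The function $\|g'\|-\dist(g,K)$ is $\sqrt2$-Lipschitz and has mean at least $\sqrt m-1-\sqrt D\ge\theta\sqrt m$. Gaussian concentration finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
(a) Apply Lemma~\ref{lem:gordon} with $K=\partial f(x_0)$. Let $\widehat x=x_0+h$ have objective value at most that of $x_0$. Then
\begin{equation}\label{eq:basic}
\tfrac\theta2\sqrt m\|h\|\le\sqrt m\|Ah\|+f(\widehat x)-f(x_0)\le2\sqrt m\,\|y-Ax_0\|.
\end{equation}
This sublevel set is therefore compact, so a minimizer exists. With probability at least $1-e^{-m/2}$ we also have $\|y-Ax_0\|\le2\|x^*-x_0\|+\|\varepsilon\|$. The triangle inequality gives the claim.

(b) Let $z$ be the point of $\partial f(x_0)$ nearest to $g$. Optimality gives $(x^*+\sigma g-\widehat x)/\sigma\in\partial f(\widehat x)$. By monotonicity,
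\[
2\ip{\widehat x-x_0}{\widehat x-x^*}\le2\sigma\ip{\widehat x-x_0}{g-z}\le\|\widehat x-x_0\|^2+\sigma^2\|g-z\|^2.
\]
The left side equals $\|\widehat x-x_0\|^2+\|\widehat x-x^*\|^2-\|x^*-x_0\|^2$. Rearrange and take expectations.
\end{proof}

\section{Weighted models for generators and priors}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
For the first claim, take $L_i=\log N$. For the second, we count linear regions as in \citet{bora}. Within each region created by earlier layers, a layer adds at most $w$ hyperplanes, which create at most $(w+1)^d$ regions. So the range lies in at most $(w+1)^{d\ell}$ flats of dimension at most $d$. Now use \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
If $M=0$, the ranges lie in flats, so assume $M>0$. For $j\ge1$ let $r_j=2^{-j}\rho$, and take an $r_j$-net of $\cB(0,\rho)$ of size at most $(3\cdot2^j)^d$. For each $i$ and each net point $c$, include the set $G_i(\cB(c,r_j)\cap\cB(0,\rho))$ if it meets Definition~\ref{def:patch} with $r=r_j$. Give it the length $d\log(3\cdot2^j)+j\log2+\log N$. This is a weighted model.

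Given $z$, take the least $j\ge1$ with $6\sqrt nMr_j\le\iota$. At a net point within $r_j$ of $z$, the smallest singular value is at least $\iota-Mr_j\ge5\sqrt nMr_j$. So $G_i(z)$ lies in an included patch of level $j$, and Theorem~\ref{thm:main} applies.

A matrix in the last claim can be written as $ab^\top$, where $b_l=1=\max_j|b_j|$ for some index $l$. Then $1\le\|b\|\le\sqrt s$ and $s^{-1/2}\le\|a\|\le1$. Use one generator $(a,b)\mapsto ab^\top$ for each choice of two supports of size $s$ and an index $l$, with $b_l$ fixed to one. This gives $N\le q^{2s+1}$, $d=2s-1$, $\rho=O(\sqrt s)$ and $M=O(1)$.

Consider a derivative $H=\dot ab^\top+a\dot b^\top$, where $\dot b_l=0$. Column $l$ shows that $\|\dot a\|\le\|H\|_F$. Then $\|a\|\|\dot b\|\le(1+\sqrt s)\|H\|_F$, so $\|\dot b\|\le2s\|H\|_F$. Hence we may take $\iota=1/(3s)$. Since $n=q^2$, the bound is $O(s\log q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
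Fix $j\ge1$, and call a closed ball \emph{heavy} if its mass is at least $e^{-j}$. First select all heavy balls of radius zero. Then, while some heavy ball is disjoint from all selected balls, select one whose radius is at most twice the infimum of the available radii.

This infimum is positive. Otherwise, by tightness, a sequence of available balls would shrink to a point $v$. Then $v$ would be a heavy atom, and so already selected. The balls would lie in shrinking punctured neighborhoods of $v$, whose masses tend to zero, which is a contradiction.

The selected balls are disjoint, so there are at most $e^j$ of them. Include each center as a $0$-flat of length $j+\log(j(j+1))$. Taken over all $j$, these form a weighted model.

Now let $j=\lfloor L\rfloor+1$. The ball $\cB(x^*,\delta)$ is heavy, so it meets a selected ball. The first selected ball that it meets has radius at most $2\delta$. Its center $x_0$ is therefore within $3\delta$ of $x^*$. Theorem~\ref{thm:main} gives $D_f(x_0)\le2j+2\log(j(j+1))\le2L+2+4\log(L+2)$.
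\end{proof}

\section{The lower bound}

The statistical dimension of a closed convex cone $C$ is $\Delta(C)=\E\|\Pi_Cg\|^2$, where $\Pi_C$ is the metric projection. We use the following consequence of the approximate kinematic formula of \citet{almt}. For fixed $\beta>0$, if $m\le(1-\beta)\Delta(C)$, then the probability that $C\cap\ker A\ne\{0\}$ tends to one as $\Delta(C)\to\infty$, uniformly in $n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\log N$ and $\alpha=\eta/4$. For large $N$ we have $m<kN$ by \eqref{eq:Phi}. The claim is then trivial if $f$ is infinite at a point of $S$.

Otherwise $f$ is continuous on each block. Let $x$ maximize $f$ over the unit vectors of $S$, and suppose that $x$ lies in the first block $V_1$. By convexity, $f\le f(x)$ on the convex hull $K$ of these unit vectors. It suffices to show that $\ker A$ contains a nonzero vector of the cone $C$ generated by $K-x$.

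We first find $q\ge(1-\alpha)Q(k,L)$ such that
\begin{equation}\label{eq:tail}
\PP[\chi_k^2\ge q]\ge cN^{\alpha-1}/L^2,
\end{equation}
where $c>0$ denotes an absolute constant. If $k\ge L^2$, take $q=k$ and use \eqref{eq:Phi} and the central limit theorem. If $k<L^2$, take $q=Q(k,(1-\alpha)L)$. This is large enough because $Q(k,\cdot)$ is concave and nonnegative. By Stirling's formula, the $\chi_k^2$ density on $[q,q+1]$ is at least $c(\sqrt k/q)e^{-(1-\alpha)L}$. Since $q=O(L^2)$, \eqref{eq:tail} follows.

Write $g=(g_1,\dots,g_N)$ in blocks, and let $T=\lceil N^{\alpha/2}\rceil$. By \eqref{eq:tail}, with probability $1-o(1)$ there are $T$ indices $j\ge2$ with $\|g_j\|^2\ge q$. Let $v\in K$ be the average of $g_j/\|g_j\|$ over these indices. Then $\ip{g}{v}\ge\sqrt q$ and $\|v-x\|^2=1+1/T$.

The closure $\overline C$ contains the subspace $V_1\cap x^\perp$. It also contains the ray through $v-x$, which is orthogonal to that subspace. The variable $\ip{g}{x}$ is centered and independent of the other blocks. Jensen's inequality therefore gives
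\[
\Delta(\overline C)\ge k-1+(1-o(1))\frac{q}{1+1/T}>(1-2\alpha)\Phi(k,L)
\]
for large $N$, uniformly in $k$. By approximation from within, $C$ contains a finitely generated cone $C'$ that satisfies the same strict bound. Then $m\le(1-2\alpha)\Delta(C')$ and $\Delta(C')\ge L\to\infty$. The kinematic formula completes the proof.
\end{proof}

\section{Analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $H(w)=u(A^\top w)-\ip{y}{w}$. This function is convex, its gradient is $M\|A\|^2$-Lipschitz, and $\nabla H(w_t)=-r_t$. Algorithm~\ref{alg:fw} is the Frank--Wolfe method for $H$ on $\cB(0,\sqrt m)$, and its stopping statistic is the Frank--Wolfe gap. For a $\Lambda$-smooth convex function on a set of diameter $\rho$, some iterate among the first $T\ge2$ has gap $O(\Lambda\rho^2/T)$ \citep[Theorem~2]{jaggi}. This gives the iteration bound.

Let $f=u^*$. For $\|w\|\le\sqrt m$, Fenchel's inequality shows that the objective in \eqref{eq:program} is everywhere at least $-H(w)$. At $x_t$ the objective equals $-H(w_t)+\sqrt m\|r_t\|-\ip{w_t}{r_t}$. So the output has objective value within $\sqrt m\,\tau$ of the infimum.

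Next, define
\[
K=\big\{z:\|G(z)-x^*\|\le\delta,\ \|z\|\le\sqrt n+\sqrt{2L+2}\big\}.
\]
Gaussian concentration gives $\gamma(K)\ge e^{-L}-e^{-L-1}\ge e^{-L-1}$. Talagrand's inequality, applied to $\gamma$ conditioned on $K$, gives $\E\dist^2(g,K)\le2L+2$.

Since $f(x^*)=\ip{z^*}{x^*}-u(z^*)$, every $z\in K$ and $h\in\R^n$ satisfy
\begin{align*}
f(x^*+h)-f(x^*)&\ge\ip{z}{h}-\big[u(z)-u(z^*)-\ip{x^*}{z-z^*}\big]\\
&\ge\ip{z}{h}-\ip{G(z)-x^*}{z-z^*}\ \ge\ \ip{z}{h}-\xi,
\end{align*}
where $\xi=\delta(\|z^*\|+\sqrt n+\sqrt m)$. Apply Lemma~\ref{lem:gordon} with $h=\widehat x-x^*$ and argue as in \eqref{eq:basic}. This yields
\[
\tfrac\theta2\sqrt m\,\|\widehat x-x^*\|\le2\sqrt m\,\|\varepsilon\|+\sqrt m\,\tau+\xi,
\]
which is the stated bound.
\end{proof}

\end{document}
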